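# The Information Cost of a Sampling Grid for Lévy-driven Continuous-time Autoregressive Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much Fisher information about the drift of a multivariate Lévy-driven CAR($p$) process is lost when the process is observed on a partition instead of continuously. The driver has a Brownian part and infinitely active jumps of stable or Gamma type. We find the exact leading term of the loss as the mesh vanishes, for every order and dimension, uniformly over all horizons and all partitions, however irregular. The partition enters through the Christoffel functions of the splines with knots at the observation times. For spacing $\Delta$ and a power-law jump density of index $\beta$, the relative loss has order $(\Delta\log(1/\Delta))^{1-\beta/2}$. As an application we compare partitions with the same number of points when $\beta>0$. Even spacing is asymptotically optimal for $p=1$, and its loss is always within 10.4% of the minimum. It is not always optimal: for large $p$, sampling in pairs is strictly better if $p$ is even and strictly worse if $p$ is odd.

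*Mathematics Subject Classification 2020:* 62M10, 62B10, 62K05, 60G51, 41A15.

*Keywords:* Fisher information, Continuous-time autoregression, Lévy process, Irregular sampling, Splines, Christoffel function, Sampling design.

## 1 Introduction

### 1.1 Motivation: from admissible partitions to the cost of a partition

A $d$-dimensional continuous-time autoregressive process of order $p$, or MCAR($p$) process, solves
$$D^pY+A_1D^{p-1}Y+\dots+A_pY=DL,\tag{1}$$
where $L$ is a Lévy process and $D$ is the time derivative. Lucchese, Pakkanen and Veraart (2023), henceforth LPV, derived its likelihood when $L$ has a non-degenerate Brownian part. They showed that the maximum likelihood estimator based on the path over $[0,t]$ is asymptotically normal with covariance $\mathcal H_\infty^{-1}$. They then reached the same limit from a fine, nearly uniform partition. Their estimator reads the data in bursts of $p$ consecutive points, forms finite differences, and discards increments above a threshold.

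A first-order result gives every admissible partition the same value. It cannot say whether irregularity is harmful, or whether bursts are a good use of observations. We therefore ask: *how much of the information $t\mathcal H_\infty$ does a given partition lose, and does even spacing lose the least?*

For $p=1$ a jump appears in a single increment, wherever it falls between two observations. For $p\ge2$ it is spread over $p$ overlapping finite differences, and its visibility depends on its position relative to all nearby observation times. We show that the right measure of resolution at time $u$ is
$$\ell(u)=\min\Big\{\int_0^tf^2:\ f\text{ a spline of degree }p-1\text{ with knots at the observation times},\ f(u)=1\Big\}.$$
For example, let $d=1$, let the Brownian part be standard, and let the Lévy density be asymptotic to $c|x|^{-1-\beta}$ at zero, with $0<\beta<2$. Then the fraction of information lost is asymptotic to
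$$\frac{2c}{2-\beta}\cdot\frac1t\int_0^t\Big((2-\beta)\,\ell(u)\log\frac1{\ell(u)}\Big)^{1-\beta/2}du .$$

### 1.2 Contributions and literature review

Our main result, Theorem 3.1, gives the leading term of the whole matrix of lost information. It needs no bound on the ratios of the spacings and no relation between mesh and horizon. For Gamma-type jumps a second term of the same order appears, because the sizes and times of the detected jumps must be estimated. Theorem 4.1 applies the formula to the choice of partition. We know of no earlier sharp expression for the drift information lost under infinitely active jumps, even for a uniformly sampled Ornstein–Uhlenbeck process.

**Drift information in discrete samples.** Table 1 lists the closest work. For scalar diffusions with known volatility the relative loss is $O(\Delta^2)$. For processes with jumps, the listed papers give conditions under which the continuous-time covariance is attained in the limit. Aït-Sahalia and Jacod (2008) find the leading behavior of the information about the parameters of a sampled Lévy process.

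| | Diffusions | Jumps, full state observed | Jumps, $p\ge2$ |
|---|---|---|---|
| First-order efficiency | Dacunha-Castelle and Florens-Zmirou (1986) | Mai (2014), Gloter et al. (2018), Amorino and Gloter (2020) | LPV |
| Size of the loss | Aït-Sahalia and Mykland (2003), Ning and Shimizu (2026) | $(*)$, for $p=1$ | $(*)$ |

*Table 1: Drift inference from discrete samples. $(*)$ marks the present results.*

**Separating jumps from Gaussian noise.** A rare signal of frequency $\varepsilon$ cannot be recovered below the level $\sqrt{2\log(1/\varepsilon)}$. This principle, and its link with Fisher information, go back to Bickel (1983) and Johnstone (1994). Lemma B.1 adapts it to infinitely divisible vectors. Figueroa-López and Mancini (2019) found the corresponding threshold $\sqrt{(2-\beta)\Delta\log(1/\Delta)}$ when optimizing truncated realized variance under symmetric stable jumps. Our second term is a strong-signal effect of the kind studied by Wu and Verdú (2011).

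**Splines and sampling designs.** The correspondence between sampled linear stochastic equations and splines is classical (Kimeldorf and Wahba, 1970); see Unser et al. (2014) for Lévy drivers. Sacks and Ylvisaker (1970) studied designs for regression with smooth correlated errors, where the criterion is a linear approximation error. Ours comes from a detection problem and is of larger order.

**Outline of paper.** Section 2 defines the model and the information in a sample. Section 3 gives the expansion and Section 4 compares partitions. Section 5 concludes, and the appendices contain the full proofs.

## 2 MCAR processes and their Fisher information

Let $L$ have characteristics $(\mathbf b,\Sigma,F)$ and Brownian part $\Sigma^{1/2}W$. Collect the coefficients in the $d\times pd$ matrix $\mathbf A=(A_p,\dots,A_1)$, and stack $Y,DY,\dots,D^{p-1}Y$ in the state vector $X$. Equation (1) means
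$$dD^{p-1}Y_s=-\mathbf AX_s\,ds+dL_s,\qquad\text{equivalently}\qquad dX_s=\mathcal AX_s\,ds+\mathcal E\,dL_s,\tag{2}$$
where $\mathcal A$ is the companion matrix and $\mathcal E=(0,\dots,0,I_d)^{\mathrm T}$. As in LPV, the characteristics are known and likelihoods are conditional on $X_0$.

**Assumption 1.** $\mathbb E|L_1|^2<\infty$, $\Sigma$ is positive definite, the eigenvalues of $\mathcal A$ have negative real parts, and $X$ is stationary.

Then $\Gamma=\mathbb E X_0X_0^{\mathrm T}$ is positive definite and $\mathbb E|X_s-X_0|^2=O(s)$. By LPV (Proposition 3.1 and Lemma 3.1), the path laws on $[0,t]$ are equivalent. The likelihood ratio of $\mathbf A+\epsilon V$ to $\mathbf A$ is $\exp(\epsilon S-\epsilon^2[S]/2)$, where
$$S=-\int_0^t(\Sigma^{-1/2}VX_{s-})^{\mathrm T}dW_s$$
and $[S]$ is its quadratic variation. We have $\mathbb ES^2=t\operatorname{vec}(V)^{\mathrm T}\mathcal H_\infty\operatorname{vec}(V)$ with $\mathcal H_\infty=\Gamma\otimes\Sigma^{-1}$.

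A partition $\mathcal P=\{0=s_0<\dots<s_N=t\}$ has *cells* $(s_i,s_{i+1})$ of length $\Delta_i$ and mesh $\Delta_{\mathcal P}=\max_i\Delta_i$. The data generate
$$\mathcal G=\sigma(X_0,Y_{s_1},\dots,Y_{s_{N-1}},X_t).$$
Including $X_t$ only removes a boundary effect; see Remark C.1.

The likelihood ratio has mean one and $e^z\ge1+z$, so it equals $1+\epsilon S+O(\epsilon^2)$ in $L^1$ (cf. Ning and Shimizu, 2026, Lemma 3.2). The score of the sample is therefore $\mathbb E[S\mid\mathcal G]$.

**Definition 2.1 (Information in the sample).** $\mathcal H_{\mathcal P}$ is the symmetric matrix with $\operatorname{vec}(V)^{\mathrm T}\mathcal H_{\mathcal P}\operatorname{vec}(V)=\mathbb E\big(\mathbb E[S\mid\mathcal G]\big)^2$ for all $V$.

Write $\operatorname{mmse}(\xi\mid\mathcal G)=\mathbb E\operatorname{Cov}(\xi\mid\mathcal G)$ for a scalar or vector $\xi$. Then
$$\operatorname{vec}(V)^{\mathrm T}(t\mathcal H_\infty-\mathcal H_{\mathcal P})\operatorname{vec}(V)=\operatorname{mmse}(S\mid\mathcal G).\tag{3}$$
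This quantity decreases when more is revealed, and its square root is a seminorm in $S$ dominated by the $L^2$ norm.

Let $F_\Sigma$ be the Lévy measure of $\Sigma^{-1/2}L$, and put $U(\rho)=\int_{|x|\le\rho}xx^{\mathrm T}F_\Sigma(dx)$.

**Assumption 2.** One of the following holds.

(i) *Stable type.* $\operatorname{tr}U$ is regularly varying at zero with index $2-\beta$, where $0<\beta<2$.

(ii) *Gamma type.* Near the origin, $F_\Sigma$ is carried by finitely many rays $\{\rho\theta_j:\rho>0\}$ with distinct unit vectors $\theta_j$, $j\ge1$. On ray $j$ it has density $\varphi_j(\rho)/\rho$, where $\varphi_j(\rho)\to\varphi_j(0)\in(0,\infty)$ as $\rho\to0$. In this case we set $\beta=0$.

**Remark 2.1.** Case (i) requires neither symmetry nor a density. It includes normal inverse Gaussian and tempered stable jumps. Case (ii) includes the Gamma drivers that LPV use as their examples of infinite activity.

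Finally, put $\gamma=1-\beta/2$, $\Psi(0)=0$, and, for $0<h\le1/e$,
$$\Psi(h)=U\big(\sqrt{2\gamma h\log(1/h)}\big),\qquad\psi(h)=\operatorname{tr}\Psi(h).$$

## 3 Discrete observations: the information lost

### 3.1 The resolution of a partition

Let $\mathcal S$ be the space of $C^{p-2}$ functions on $[0,t]$ that are polynomials of degree less than $p$ on each cell. For $p=1$ these are step functions.

Set $s_i=0$ for $i<0$ and $s_i=t$ for $i>N$. The B-splines $B_{1-p},\dots,B_{N-1}$ form a basis of $\mathcal S$. They are nonnegative and sum to one, and $B_i$ has support $[s_i,s_{i+p}]$. We set $B_i=0$ for all other $i$. For functions, $\|\cdot\|$ is the $L^2$ norm.

**Definition 3.1 (Christoffel functions).** For a finite-dimensional space $\mathcal T$ of piecewise polynomials on an interval, and $u$ not a knot, let
$$\ell_{\mathcal T}(u)=\inf\{\|f\|^2:f\in\mathcal T,\ f(u)=1\},\qquad m_{\mathcal T}(u)=\inf\{\|f\|^2:f\in\mathcal T,\ f(u)=1,\ f'(u)=0\}.$$
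We write $\ell=\ell_{\mathcal S}$ and $m=m_{\mathcal S}$.

For $p=1$ both equal the length of the cell containing $u$. In general $1/\ell_{\mathcal T}=\sum_kf_k^2$ for any orthonormal basis $(f_k)$ of $\mathcal T$, so
$$\int_0^t\frac{du}{\ell(u)}=N+p-1.\tag{4}$$
The next lemma shows that $\ell$ and $m$ are almost determined by nearby knots.

**Lemma 3.1.** *Let $\bar\Delta_i=s_{i+p}-s_{i-p+1}$.*

*(i) On cell $i$ we have $\Delta_i/p^2\le\ell\le m\le\bar\Delta_i$.*

*(ii) Let $r\ge2p$. Every $f\in\mathcal S$ agrees on cell $i$ with some $g\in\operatorname{span}(B_{i-r},\dots,B_{i+r-p})$ such that*
$$\|g\|^2\le(1+C/r)\int_{s_{i-r}}^{s_{i+r}}f^2,$$
*where $C$ depends only on $p$.*

*Proof.* See Appendix A.1. ∎

### 3.2 The expansion

**Theorem 3.1.** *Suppose Assumptions 1 and 2 hold, and define the $d\times d$ matrix*
$$\mathcal C_{\mathcal P}=\int_0^t\Big[\Psi(\ell(u))+\tfrac12\mathbf 1_{\{\beta=0\}}\Psi(m(u))\Big]du.$$
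*As $\Delta_{\mathcal P}\to0$, uniformly over all horizons $t$ and all partitions,*
$$t\mathcal H_\infty-\mathcal H_{\mathcal P}=\Gamma\otimes\big(\Sigma^{-1/2}\mathcal C_{\mathcal P}\Sigma^{-1/2}\big)+o(\operatorname{tr}\mathcal C_{\mathcal P}).\tag{5}$$
*Moreover, $\operatorname{tr}\mathcal C_{\mathcal P}\asymp\mathcal D:=\sum_i\Delta_i\psi(\Delta_i)$.*

**Remark 3.1.**

- To this order, sampling acts as if $\Sigma$ were raised to $\Sigma+t^{-1}\Sigma^{1/2}\mathcal C_{\mathcal P}\Sigma^{1/2}$ with $\Gamma$ held fixed. The correction does not depend on $\mathbf A$.
- The term $\Psi(\ell)$ is the covariance of the standardized jumps too small to be detected at time $u$. The term $\Psi(m)/2$ is the Brownian variation absorbed in fitting the detected jumps.
- Restricting $V$ in (3) gives the loss in any linear submodel, including the GrCAR model of LPV.

*Proof.* The argument has three parts.

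- On a short window, the data amount to integrals of slightly perturbed splines against $dL$. In orthonormal coordinates, this is a standard Gaussian vector plus an infinitely divisible one.
- A standardized jump $x$ at time $u$ moves that vector by a distance $|x|/\sqrt{\ell(u)}$. This determines the error with which the Brownian part can be recovered.
- For the lower bound we reveal the state at the ends of long blocks, which decouples them. For the upper bound we approximate $S$ using a partition of unity made of B-splines. Lemma 3.1(ii) makes the two bounds agree.

The full proof is in Appendix C. ∎

**Example 3.1.** Let $d=1$, $\Sigma=1$ and $F(dx)=e^{-|x|}|x|^{-1}dx$, so that $\Psi(h)\sim2h\log(1/h)$. For even spacing $\Delta$ and $t\ge1$,
$$\mathcal H_{\mathcal P}=t\mathcal H_\infty\big(1-C_p\Delta\log(1/\Delta)\big)+o\big(t\Delta\log(1/\Delta)\big).$$
Here $C_1=3$. For $p=2$, Appendix D shows that, away from the ends, $\ell/\Delta$ has mean approximately $1.1039$ and $m/\Delta=1+1/\sqrt3$. Thus $C_2\approx3.79$.

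## 4 Application: choosing the partition

In this section Assumptions 1 and 2(i) hold and $t\ge1$. To compare partitions with the same number of points, let $\Delta=t/N$ and define the normalized loss
$$\mathcal R(\mathcal P)=\frac{\operatorname{tr}\big[\mathcal H_\infty^{-1}(t\mathcal H_\infty-\mathcal H_{\mathcal P})\big]}{pd\,t\,\psi(\Delta)}=\frac{1+o(1)}t\int_0^t\frac{\psi(\ell(u))}{\psi(\Delta)}\,du.\tag{6}$$
The second equality follows from Theorem 3.1.

**Theorem 4.1.** *Let $\Delta_{\mathcal P}\to0$.*

*(i) For arbitrary partitions, $\liminf\mathcal R(\mathcal P)\ge1$.*

*(ii) For even spacing, $\mathcal R(\mathcal P)\to c_p=\int_0^1K_p(u)^{-\gamma}du$, where $K_1=1$ and, for $p\ge2$,*
$$K_p(u)=\int_0^1\frac{\big|\sum_{j\in\mathbb Z}(x+j)^{-p}e^{2\pi\mathrm iju}\big|^2}{\sum_{j\in\mathbb Z}(x+j)^{-2p}}\,dx.\tag{7}$$
*We have $c_1=1$, $1<c_p<1.104^{\gamma}$ for $p\ge2$, and $c_p\to1$ as $p\to\infty$.*

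*(iii) Fix $0<\eta<1/2$, and let the spacings alternate between $2\eta\Delta$ and $2(1-\eta)\Delta$. Then $\mathcal R(\mathcal P)$ has a limit $c_p(\eta)$. For all sufficiently large $p$,*
$$c_p(\eta)<c_p\ \text{ if $p$ is even},\qquad c_p(\eta)>c_p\ \text{ if $p$ is odd}.$$

**Remark 4.1.** The differences in (iii) are exponentially small in $p$. They rule out a general optimality theorem for even spacing, while (i) and (ii) show that little can be gained by departing from it.

*Proof.* Part (i) follows from (4) by convexity. Parts (ii) and (iii) use a Fourier representation of $\ell$ for periodic knots. See Appendix D. ∎

**Example 4.1 (Bursts).** Take bursts of $p$ points, repeated with period $p\Delta$, each of width $o(\Delta)$. These are the observations read by the two-grid estimator of LPV.

On a long cell, $\ell$ is at least the Christoffel function of the polynomials of degree less than $p$ on that cell. Conversely, expand such a polynomial in B-splines and keep the $p$ terms that are nonzero on the cell. They extend only into the adjacent bursts, where by (8) below they add a negligible amount to the norm. Since the bursts occupy a vanishing fraction of the time,
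$$\mathcal R(\mathcal P)\to\int_0^1\Big(\frac1p\sum_{k=0}^{p-1}(2k+1)P_k(x)^2\Big)^{-\gamma}dx,$$
where $P_k$ are the Legendre polynomials. For $p=2$ and $\beta=1$ this is approximately $1.075$, against $c_2\approx1.038$.

## 5 Conclusions and Outlook

Under infinitely active jumps of stable or Gamma type, the main cost of sampling an MCAR process is the imperfect separation of jumps from Brownian noise. We have computed this cost for every fine partition, and shown that even spacing is nearly optimal but not always exactly so.

We have not treated $\beta=2$ or finite activity. In the latter case, errors of order $\sum_i\Delta_i^2$, which our proof discards, are no longer negligible. The best partition for a given $p\ge2$ remains unknown. It would also be useful to construct an estimator whose variance attains the second-order term without knowledge of $F$.

## A Preliminaries

Replacing $Y$ by $\Sigma^{-1/2}Y$, we assume from now on that $\Sigma=I_d$. Constants written $C$ depend only on the model and on $V$.

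### A.1 Proof of Lemma 3.1

For (i), expansion in Legendre polynomials gives $f(u)^2\le p^2\Delta_i^{-1}\int_{s_i}^{s_{i+1}}f^2$ on cell $i$. The upper bound follows by taking $f=B_{i-p+1}+\dots+B_i$.

For (ii) we use de Boor's stability bound (Schumaker, 2007, Theorem 4.41). If $f=\sum_lc_lB_l$, then for arbitrary knots
$$c_l^2\,(s_{l+p}-s_l)\le C\int_{s_l}^{s_{l+p}}f^2,\tag{8}$$
with $C$ depending only on $p$.

Let $g=\sum_{l=j}^kc_lB_l$. It equals $f$ on $[s_{j+p-1},s_{k+1}]$ and vanishes outside $[s_j,s_{k+p}]$. By convexity $g^2\le\sum_{l=j}^kc_l^2B_l$, so (8) gives
$$\|g\|^2\le\int_{s_j}^{s_{k+p}}f^2+C\int_{s_j}^{s_{j+2p}}f^2+C\int_{s_{k-p}}^{s_{k+p}}f^2.$$
Take $j=i-2pn$ and $k=i-p+2pn'$ with $1\le n,n'\le\lfloor r/2p\rfloor$. As $n$ varies, the intervals $[s_j,s_{j+2p}]$ do not overlap. One of them therefore carries at most a fraction $1/\lfloor r/2p\rfloor$ of $\int_{s_{i-r}}^{s_{i+r}}f^2$. Choose $n'$ in the same way. ∎

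### A.2 Consequences of regular variation

In both cases of Assumption 2, $\operatorname{tr}U$ is monotone and regularly varying with index $2\gamma>0$. Thus $\operatorname{tr}U(c\rho)/\operatorname{tr}U(\rho)\to c^{2\gamma}$ uniformly for bounded $c\ge0$. Likewise $\psi(ch)/\psi(h)\to c^\gamma$, and $h=o(\psi(h))$.

Increments of $U$ are positive semidefinite, so their norm is at most their trace. Also $0\le x\log(1/x)-x\log(1/h)\le h$ for $0\le x\le h$. Hence, uniformly in $0\le x\le h$ and $c\in[1/2,2]$,
$$\big\|U\big(c\sqrt{2\gamma x\log(1/h)}\big)-\Psi(x)\big\|+\|\Psi(ch)-\Psi(h)\|\le\big(C|c-1|+o(1)\big)\psi(h).\tag{9}$$

An interval of length $h$ made of boundedly many cells satisfies $h\psi(h)=O(\Delta_i\psi(\Delta_i))$, where $i$ is its longest cell. So for any family of such intervals with bounded overlap,
$$\sum h\psi(h)=O(\mathcal D),\qquad\sum h^2=o(\mathcal D).\tag{10}$$
Put $\omega=\psi(\bar\Delta_i)$ on cell $i$. Lemma 3.1(i) and (10) give $\operatorname{tr}\mathcal C_{\mathcal P}\asymp\int_0^t\omega\asymp\mathcal D$, which is the last claim of Theorem 3.1.

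## B Infinitely divisible signals in Gaussian noise

Consider a Poisson process on $\mathbb R^n$ whose intensity $\nu$ is a Lévy measure. Let $\Theta_0$ be the compensated sum of its points with $|y|\le1$, and let $\Theta$ be $\Theta_0$ plus the sum of the other points. Let $G\sim N(0,I_n)$ be independent of the process, and put $Z=G+\Theta$.

If $\varepsilon\ge\int(|y|^2\wedge1)\nu(dy)$, Chebyshev's inequality gives
$$\mathbb P(|\Theta|>c)\le\varepsilon/c^2,\qquad0<c\le1.\tag{11}$$

**Lemma B.1.** *Let $|a|\le1$, $\lambda=\sqrt{2\log(1/\varepsilon)}$ and $v(\rho)=\int_{|y|\le\rho}(a^{\mathrm T}y)^2\nu(dy)$. Fix $n$, $\delta\in(0,1)$ and $K$. As $\varepsilon\to0$, uniformly in $\nu$, $a$ and measurable $T$ with $|T|\le K$,*
$$\operatorname{mmse}(a^{\mathrm T}G\mid Z)\ge(1-o(1))\,v((1-\delta)\lambda)-\varepsilon,\tag{12}$$
$$\operatorname{mmse}(a^{\mathrm T}G\mid Z)\le v((1+\delta)\lambda)+\mathbb E\big[(a^{\mathrm T}G-T(Z))^2;|\Theta|>1\big]+o(\varepsilon).\tag{13}$$

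*Proof of (12).* Let $B=\{1<|y|\le(1-\delta)\lambda\}$, so that $\nu(B)\le\varepsilon$. Reveal the points outside $B$, and whether $B$ contains at most one point. If it does, we observe $Z'=G+\vartheta$, where $\vartheta$ has law proportional to $\delta_0+\nu|_B$. Then $\mathbb P(\vartheta=0\mid Z')=1/(1+\Lambda(Z'))$, where
$$\Lambda(z)=\int_Be^{y^{\mathrm T}z-|y|^2/2}\nu(dy)\le\varepsilon e^{|z|^2/2}.$$
By the Cauchy–Schwarz inequality,
$$\operatorname{Var}(a^{\mathrm T}G\mid Z')=\operatorname{Var}(a^{\mathrm T}\vartheta\mid Z')\ge\mathbb P(\vartheta=0\mid Z')\,\mathbb E[(a^{\mathrm T}\vartheta)^2\mid Z'].$$
Hence
$$\operatorname{mmse}(a^{\mathrm T}G\mid Z)\ge e^{-\nu(B)}\int_B(a^{\mathrm T}y)^2\,\mathbb E\frac1{1+\Lambda(y+G)}\,\nu(dy).$$
On $\{|G|\le\delta\lambda/2\}$ we have $\Lambda(y+G)\le\varepsilon^{1-(1-\delta/2)^2}\to0$. Since $v(1)\le\varepsilon$, (12) follows.

*Proof of (13).* Let $\tau=(1+\delta/3)\lambda$ and $\tau'=(1+2\delta/3)\lambda$. Estimate $a^{\mathrm T}G$ by $a^{\mathrm T}Z$ if $|Z|\le\tau$, and by $T(Z)$ otherwise.

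The event $\{|Z|>\tau,|\Theta|>1\}$ contributes at most the middle term of (13). On $\{|Z|>\tau,|\Theta|\le1\}$ we have $|G|>\tau-1$, so this event contributes $o(\varepsilon)$.

On $\{|Z|\le\tau\}$ the squared error is $(a^{\mathrm T}\Theta)^2$. By (11), the part where $|\Theta|>\tau'$ contributes at most
$$\varepsilon\sup_{\rho>\tau'}\rho^2\,\mathbb P(|G|\ge\rho-\tau)=o(\varepsilon).$$
Split the part where $|\Theta|\le\tau'$ according to the number of points with $|y|>1$.

- If there is none, the contribution is at most $v(1)$.
- If there are two or more, or there is one and $|\Theta_0|>1$, it is at most $2\varepsilon^2\tau'^2=o(\varepsilon)$.
- If there is one and $|\Theta_0|\le1$, it is at most $\int_{1<|y|\le\tau'+1}\mathbb E(a^{\mathrm T}y+a^{\mathrm T}\Theta_0)^2\nu(dy)\le v(\tau'+1)-v(1)+\varepsilon^2$.

Adding these bounds proves (13). ∎

## C Discrete observations: proofs

Fix a large integer $r\ge4p$. Terms $O(\cdot)$ and $o(\cdot)$ may depend on $r$, but are uniform in the knots. We let $r\to\infty$ only after $\Delta_{\mathcal P}\to0$.

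A *window* is a triple $(I,\mathcal T,\chi)$ of one of two kinds.

- A *block* has $I=[s_i,s_{i+r^2}]$, $\mathcal T=\mathcal S|_I$ and $\chi=1$.
- A *run* $\{i_0,\dots,i_1\}$ of at most $r^2$ indices has $\chi=\sum_{i=i_0}^{i_1}B_i$, $\mathcal T=\operatorname{span}(B_{i_0-r},\dots,B_{i_1+r})$ and $I=[s_{i_0-r},s_{i_1+r+p}]$.

We ignore windows with $\|\chi\|=0$, and write $h$ for the length of $I$. In both cases $\ell_{\mathcal T}\le h$ wherever $\chi\ne0$.

### C.1 What the sample observes

For $0\le i\le N-p+1$, let $\check X_i$ stack the divided differences $k!\,[s_i,\dots,s_{i+k}]Y$, $0\le k<p$. By the Hermite–Genocchi formula, the $k$th of these is an average of $D^kY$ over $[s_i,s_{i+k}]$ against a probability measure. With (2), this gives
$$\mathbb E|\check X_i-X_s|^2\le C(s-s_i)\quad(s\ge s_{i+p-1}),\qquad\check X_i=T_iX_{s_i}+\int_{s_i}^{s_{i+p-1}}\kappa_i\,dL.\tag{14}$$
Here $T_i=I_{pd}+O(\Delta_{\mathcal P})$ and $\kappa_i$ are deterministic, and $|\kappa_i|\le C$.

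**Lemma C.1.** *For small mesh, each window has a deterministic linear map $f\mapsto\tilde f$ on $\mathcal T^d$, with $\|\tilde f-f\|_\infty\le C\int_I|f|$, such that $\zeta=(\int_I\tilde f^{\mathrm T}dL)_{f\in\mathcal T^d}$ has the following property.*

*(a) For a block, $\zeta$ and the state at the left end determine all observations in $I$ and the state at the right end.*

*(b) For a run, $\zeta$ is $\mathcal G$-measurable.*

*Proof.* Let $s$ be the left end of $I$. For a block, or if $s=0$, put $\hat X=X_s$. Otherwise put $\hat X=T_i^{-1}\check X_i$ with $i=i_0-r$. In each case $\hat X=X_s+\int_I\kappa\,dL$ with $|\kappa|\le C$. By (2) and Fubini's theorem,
$$\int_If^{\mathrm T}dD^{p-1}Y+\int_If(u)^{\mathrm T}\mathbf Ae^{\mathcal A(u-s)}du\,\hat X=\int_I\tilde f^{\mathrm T}dL,$$
where
$$\tilde f(v)^{\mathrm T}=f(v)^{\mathrm T}+\int_If(u)^{\mathrm T}\mathbf A\big[e^{\mathcal A(u-s)}\kappa(v)-\mathbf 1_{\{v<u\}}e^{\mathcal A(u-v)}\mathcal E\big]du.$$
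This gives the bound.

In (a), $\zeta$ and $X_s$ determine every $\int_If^{\mathrm T}dD^{p-1}Y$. Taylor's formula recovers $Y_{s_i}$ from the truncated power $(s_i-u)_+^{p-1}$, and the final state from polynomials.

In (b), $f$ extends by zero to an element of $\mathcal S^d$. Integrating by parts $p-1$ times expresses $\int f^{\mathrm T}dD^{p-1}Y$ through $X_0$, $X_t$ and $\sum_if^{(p-1)}(s_i+)^{\mathrm T}(Y_{s_{i+1}}-Y_{s_i})$. Also, $\hat X$ is $\mathcal G$-measurable. ∎

### C.2 The cost of one window

Let $g_u$ be the element of $\mathcal T$ of least norm with $g_u(u)=\chi(u)$ and $g_u'(u)=\chi'(u)$. On cells where $\chi\equiv1$ we have $\|g_u\|^2=m_{\mathcal T}(u)$, and off the support of $\chi$ we have $g_u=0$. Put
$$\mathcal C_I=\int_{\operatorname{supp}\chi}\Big[\chi(u)^2\Psi(\ell_{\mathcal T}(u))+\tfrac12\mathbf 1_{\{\beta=0\}}\Psi(\|g_u\|^2)\Big]du,\qquad\mathcal M_I=\operatorname{mmse}\Big(\int_I\chi\,dW\Bigm|\zeta\Big).$$

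**Lemma C.2.** *As $h\to0$, blocks satisfy $\mathcal M_I\succeq\mathcal C_I-o(h\psi(h))I_d$, and runs satisfy $\mathcal M_I\preceq\mathcal C_I+o(h\psi(h))I_d$.*

*Proof.* Fix a unit vector $e\in\mathbb R^d$. All estimates are uniform in $e$. In this proof we identify $I$ with $[0,1]$ and take norms there, which divides $\ell_{\mathcal T}$ and $\|g_u\|^2$ by $h$.

**Step 1: coordinates.** Let the rows of the $n\times d$ matrix function $k$ form an orthonormal basis of $\mathcal T^d$. The dimension $n$ is bounded, and $|k(u)x|=|x|/\sqrt{\ell_{\mathcal T}(u)}$. Apply $f\mapsto\tilde f$ to the rows and orthonormalize. This gives $\tilde k=(I_n+O(h))(k+O(h))$, uniformly in $u$.

Observing $\zeta$ is equivalent to observing $h^{-1/2}\int_I\tilde k\,dL$. Up to a constant, this is a vector $Z=G+\Theta$ as in Appendix B. Its measure $\nu$ is the image of $h\,du\,F(dx)$ under $(u,x)\mapsto\tilde k(u)x/\sqrt h$.

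Let $a=\int_0^1\chi\,ke\,du$. Then $|a|\le1$, $k^{\mathrm T}a=\chi e$ and $\|\tilde k^{\mathrm T}a-\chi e\|=O(h)$. Consequently
$$h^{-1}e^{\mathrm T}\mathcal M_Ie=\operatorname{mmse}(a^{\mathrm T}G\mid Z)+O(h).$$
Also $h^{-1}e^{\mathrm T}\mathcal C_Ie=J_1+\mathbf 1_{\{\beta=0\}}J_2$, where
$$J_1=\int_{\operatorname{supp}\chi}\chi^2\,e^{\mathrm T}\Psi(h\ell_{\mathcal T})e\,du,\qquad J_2=\frac12\int_0^1e^{\mathrm T}\Psi(h\|g_u\|^2)e\,du.$$
We must compare these quantities up to $o(\psi(h))$.

**Step 2: undetected jumps.** Since $\int_0^1|\tilde kx|^2du\le n|x|^2$, we may take $\varepsilon=\int(n|x|^2\wedge h)F(dx)$. Under Assumption 2(i), Karamata's theorem gives
$$\rho^2F(|x|>\rho)\le2\rho^2\int_\rho^\infty s^{-3}\operatorname{tr}U(s)\,ds=O(\operatorname{tr}U(\rho)),$$
so $\varepsilon\asymp\operatorname{tr}U(\sqrt h)=o(\psi(h))$. Under Assumption 2(ii), $\varepsilon\asymp h\log(1/h)\asymp\psi(h)$. In both cases $\lambda^2\sim2\gamma\log(1/h)$.

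Because $\int|x|^2F(dx)<\infty$,
$$v(\rho)=\int_0^1\chi(u)^2\int(e^{\mathrm T}x)^2\,\mathbf 1\{|\tilde k(u)x|\le\rho\sqrt h\}\,F(dx)\,du+O(h).$$
Where $\chi\neq0$ we have $\ell_{\mathcal T}\le1$, and therefore $|\tilde k(u)x|=(1+O(h))|x|/\sqrt{\ell_{\mathcal T}(u)}$. By (9), for small $\delta$,
$$|v((1\pm\delta)\lambda)-J_1|\le(C\delta+o(1))\psi(h).\tag{15}$$
Under Assumption 2(i), apply Lemma B.1 with $T=0$. The middle term of (13) is then at most $\varepsilon$. Letting $\delta\to0$ proves the lemma in this case.

**Step 3: preparations for Gamma-type jumps.** Now let Assumption 2(ii) hold, and put $w=\log(1/h)$. Call a jump *large* if $w\sqrt h<|x|<1/w$. Let $E_0$ be the event that $I$ contains no large jump. For $j\ge1$, let $E_j$ be the event that it contains exactly one, lying on ray $j$.

Then $\mathbb P(E_j)\sim\varphi_j(0)hw/2$, and two or more large jumps have probability $O(h^2w^2)$. Moreover, $\Psi(x)=x\log(1/x)\big(\sum_j\varphi_j(0)\theta_j\theta_j^{\mathrm T}+o(1)\big)$. With $\bar g=\int_0^1\|g_u\|^2du$, it follows that
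$$J_2=\sum_{j\ge1}\mathbb P(E_j)(e^{\mathrm T}\theta_j)^2\,\bar g+o(\psi(h)).\tag{16}$$

Let $\Theta'$ be formed like $\Theta$ from the jumps that are not large. For these jumps, $\varepsilon$ may be replaced by a quantity $\varepsilon'\asymp h\log w=o(\psi(h))$. Removing the contributions of the large jumps from $\Theta$ leaves $\Theta'$ plus a deterministic compensator of size $O(hw)$.

Given $E_j$, write the large jump as $M\sqrt h\,\theta$ with $\theta=\theta_j$. Its time $u$ is uniform on $[0,1]$. Independently, the law of $M$ is within $o(1)$ in total variation of the law proportional to $dM/M$ on $(w,h^{-1/2}/w)$. Furthermore,
$$\mathbb E\big[M|\tilde k(u)-k(u)|\bigm|E_j\big]=O(\sqrt h).\tag{17}$$

For $z\in\mathbb R^n$ and $f\in\mathcal T$, put $z(f)=\int_0^1f\,k^{\mathrm T}z\in\mathbb R^d$. Then $a^{\mathrm T}G=e^{\mathrm T}G(\chi)$ and $\mathbb EG(f)G(g)^{\mathrm T}=\langle f,g\rangle I_d$. Given $E_j$, (11) and (17) show that, uniformly in $f$,
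$$Z(f)=G(f)+Mf(u)\theta+o_{\mathbb P}(1)\|f\|.\tag{18}$$

We also need regularity of $g_u$. It is the projection of $\chi$ onto the span of the representers of $f\mapsto f(u)$ and $f\mapsto f'(u)$. Hence
$$\langle g_u,\chi\rangle=\|g_u\|^2,\qquad\langle g_u,f\rangle=\alpha_0(u)f(u)+\alpha_1(u)f'(u)\quad(f\in\mathcal T)$$
for some coefficients $\alpha_0,\alpha_1$.

Put $\phi=1$ for a block and $\phi=\sum_{i=i_0-p}^{i_1+p}B_i$ for a run, so that $\phi=1$ on $\operatorname{supp}\chi$. If $p\ge2$, there are $\phi_0,\phi_1\in\mathcal T$, bounded by one, with $\phi_0(u)=1$ and $\phi_1(u)=u$ on $\operatorname{supp}\phi$. For a run, take the sum of the B-splines spanning $\mathcal T$, and the same sum weighted by the knot averages $(s_{i+1}+\dots+s_{i+p-1})/(p-1)$.

Testing against $\phi_0$ and $\phi_1$ bounds the Gram matrix of the two representers from below on $\operatorname{supp}\phi$. On a cell of length at least $\sigma$, the derivatives of unit vectors of $\mathcal T$ are bounded in terms of $\sigma$. We conclude:

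(R) On cells in $\operatorname{supp}\phi$ of length at least $\sigma$, the maps $u\mapsto\alpha_0(u),\alpha_1(u),g_u$ and their first derivatives are bounded in terms of $\sigma$ and $r$.

For $p=1$, define $\phi_0$ in the same way. Then (R) holds with $\alpha_1=0$, and $g_u$ depends only on the cell containing $u$.

**Step 4: the lower bound for blocks.** Reveal which of the events $E_0,E_1,\dots$ occurs. On $E_0$, apply (12) with $\varepsilon'$. Large jumps lie above the corresponding threshold, so (15) still holds. Thus $E_0$ contributes at least $J_1-o(\psi(h))$.

Now condition on $E_j$ and reveal all the other jumps. We then observe $Z'=G+M\tilde k(u)\theta$. Put $\xi=\theta^{\mathrm T}G(g_u)$, so that
$$\mathbb E\xi^2=\bar g,\qquad\mathbb E[a^{\mathrm T}G\,\xi]=(e^{\mathrm T}\theta)\bar g.$$

We claim that $\mathbb E[\xi\mid Z']\to0$ in $L^2$. Let $|T|\le1$ and $\bar T(y)=\mathbb ET(y+G)$. The first two derivatives of $\bar T$ are bounded independently of $T$. Put $\Phi(u,M)=\bar T(Mk(u)\theta)$. Gaussian integration by parts and (17) give
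$$\mathbb E[\xi T(Z')]=\mathbb E\big[(\alpha_0k\theta+\alpha_1k'\theta)^{\mathrm T}\nabla\bar T(Mk\theta)\big]+o(1)=\mathbb E\big[\alpha_0\,\partial_M\Phi+M^{-1}\alpha_1\,\partial_u\Phi\big]+o(1).$$

The integrand is bounded, because $|\alpha_0k\theta+\alpha_1k'\theta|=\|g_u\|\le1$. We may therefore give $M$ the law proportional to $dM/M$, and cells shorter than $\sigma$ contribute $O(\sigma)$. On each other cell, integrate the first term by parts in $M$ and the second in $u$. Since $|\Phi|\le1$ and $M\ge w$, (R) shows that both are $O(1/w)$ for fixed $\sigma$. Taking the supremum over $T$ gives $\mathbb E[\xi\mid Z']\to0$ in $L^1$. As $\mathbb E\xi^4\le3$, the claim follows.

With $R=a^{\mathrm T}G-\mathbb E[a^{\mathrm T}G\mid Z']$, we obtain
$$\mathbb ER^2\ge2(e^{\mathrm T}\theta)\mathbb E[R\xi]-(e^{\mathrm T}\theta)^2\mathbb E\xi^2=(e^{\mathrm T}\theta)^2\bar g-o(1).$$
By (16), the events $E_j$ with $j\ge1$ contribute at least $J_2-o(\psi(h))$.

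**Step 5: the upper bound for runs.** We construct $T$ for use in (13). Let $\hat\theta$ be the $\theta_j$ closest in direction to $Z(\phi_0)$. For $p\ge2$ let $\hat u=\hat\theta^{\mathrm T}Z(\phi_1)/\hat\theta^{\mathrm T}Z(\phi_0)$. For $p=1$ let $\hat u$ be the midpoint of the cell with the largest $|Z(B_i)|$. Set $g_{\hat u}=0$ where it is undefined, and put
$$T_0=e^{\mathrm T}Z(\chi)-\mathbf 1\{|Z(\phi)|>\sqrt w\}\,(e^{\mathrm T}\hat\theta)\,\hat\theta^{\mathrm T}Z(g_{\hat u}).$$
We claim that, given $E_j$,
$$a^{\mathrm T}G-T_0=(e^{\mathrm T}\theta)\,\theta^{\mathrm T}G(g_u)+o_{\mathbb P}(1).\tag{19}$$
Outside an event of probability $O(\sigma)$, the time $u$ is at distance at least $\sigma$ from every knot. It suffices to consider such $u$.

If $u\notin\operatorname{supp}\phi$, then $\chi(u)=0$ and $g_u=0$. By (18) the indicator vanishes with probability tending to one, and (19) holds.

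If $u\in\operatorname{supp}\phi$, then by (18), with probability tending to one, $\hat\theta=\theta$ and $\hat u$ lies in the cell of $u$. For $p\ge2$ we also have $\hat u-u=O_{\mathbb P}(1/M)$. Off $\operatorname{supp}\chi$ this gives $g_{\hat u}=g_u=0$, and (19) holds again. On $\operatorname{supp}\chi$ the indicator equals one with probability tending to one, so
$$a^{\mathrm T}G-T_0=(e^{\mathrm T}\theta)\big[\theta^{\mathrm T}G(g_{\hat u})-M(\chi-g_{\hat u})(u)\big]+o_{\mathbb P}(1).$$
The function $\chi-g_{\hat u}$ has norm at most one and a double zero at $\hat u$. Its value at $u$ is therefore $O_{\mathbb P}(M^{-2})$, and is zero if $p=1$. By (R), $\|g_{\hat u}-g_u\|\to0$ in probability. This proves (19).

Let $T$ be $T_0$ clipped to $[-K,K]$. By (19), $T_0$ is within $o_{\mathbb P}(1)$ of a variable that is, given $u$, centered Gaussian with variance at most one. Hence
$$\mathbb E[(a^{\mathrm T}G-T)^2\mid E_j]\le(e^{\mathrm T}\theta_j)^2\bar g+\delta_K+o(1),$$
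where $\delta_K\to0$ as $K\to\infty$.

The part of $\{|\Theta|>1\}$ outside $\bigcup_{j\ge1}E_j$ is independent of $G$. By (11) for $\Theta'$, it has probability $O(\varepsilon'+h^2w^2)=o(\psi(h))$. Now combine (13), (15) and (16), and let $\delta\to0$ and $K\to\infty$. This gives the upper bound $J_1+J_2+o(\psi(h))$. ∎

### C.3 Proof of Theorem 3.1

Fix $V$, let $Q=V\Gamma V^{\mathrm T}$, and put
$$c(u)=\operatorname{tr}\Big(Q\big[\Psi(\ell(u))+\tfrac12\mathbf 1_{\{\beta=0\}}\Psi(m(u))\big]\Big).$$
Then $0\le c\le C\omega$. By (3) and polarization, it suffices to prove that $\operatorname{mmse}(S\mid\mathcal G)=\int_0^tc+o(\mathcal D)$.

**Lower bound.** Tile $[0,t]$ by the blocks $I_j=[s_{z+jr^2},s_{z+(j+1)r^2}]$. Call cell $i$ *inner* if $z+jr^2+r\le i\le z+(j+1)r^2-r$ for some $j$. A given cell fails to be inner for at most $2r$ of the $r^2$ offsets $z$. We can therefore choose $z$ so that such cells carry at most a fraction $2/r$ of $\int\omega$.

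Let $X^j$ be the state at the left end of $I_j$. By Lemma C.1(a), the $\sigma$-field $\mathcal G^+=\sigma(X_0,(\zeta_j)_j)$ contains $\mathcal G$, and every $X^j$ is $\mathcal G^+$-measurable. Put
$$S'=-\sum_j(VX^j)^{\mathrm T}\int_{I_j}dW.$$
By the Itô isometry and (10), $\mathbb E(S-S')^2=o(\mathcal D)$.

The pairs $(\zeta_j,\int_{I_j}dW)$ are independent of each other and of $X_0$, and the $j$th pair is independent of $X^j$. Hence
$$\operatorname{mmse}(S'\mid\mathcal G^+)=\sum_j\operatorname{tr}(Q\mathcal M_{I_j}).$$
On inner cells, Lemma 3.1(ii) gives $\ell\le(1+C/r)\ell_{\mathcal T}$ and $m\le(1+C/r)m_{\mathcal T}$. By Lemma C.2, (9) and (10), the sum is at least $\int c-(C/r+o(1))\mathcal D$. The same lower bound then holds for $\operatorname{mmse}(S\mid\mathcal G)$.

**Upper bound.** Split the integers into runs $R$ whose lengths alternate between $r^2$ (*long*) and $3r$ (*short*). Then $\sum_R\chi_R=1$, and the intervals $I_R$ of runs of the same kind do not overlap.

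Let $J$ be the union of the supports of the $\chi_R$ of short runs. A given cell lies in $J$ for at most $4r$ of the $r^2+3r$ offsets. Choose the offset so that $\int_J\omega\le(4/r)\int\omega$.

For a run starting at $i_0$, let $X^R=\check X_{i_0-r-p+1}$ if this index is nonnegative, and $X^R=X_0$ otherwise. Then $X^R$ is $\mathcal G$-measurable and independent of the increments of $L$ from the left end of $I_R$ onward. By Lemma C.1(b),
$$\hat S=-\sum_R(VX^R)^{\mathrm T}\,\mathbb E\Big[\int\chi_R\,dW\Bigm|\zeta_R\Big]$$
is $\mathcal G$-measurable. Write
$$\hat S-S=\int_0^t\sum_R\chi_R(s)\big(V(X_{s-}-X^R)\big)^{\mathrm T}dW_s+\sum_{R\text{ long}}\epsilon_R+\sum_{R\text{ short}}\epsilon_R,$$
where $\epsilon_R=(VX^R)^{\mathrm T}\big(\int\chi_R\,dW-\mathbb E[\int\chi_R\,dW\mid\zeta_R]\big)$.

By (14) and (10), the first term has second moment $o(\mathcal D)$. Each of the other two sums consists of martingale differences. By (14), $\mathbb E\epsilon_R^2=\operatorname{tr}\big((Q+o(1))\mathcal M_{I_R}\big)$ uniformly in $R$.

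On a cell $i$ in $\operatorname{supp}\chi_R$ we have $\ell_{\mathcal T}\le\bar\Delta_i$. We also have $\|g_u\|^2\le\bar\Delta_i$, by keeping only those B-splines of $\chi_R$ that are nonzero on the cell. So the integrand of $\mathcal C_{I_R}$ has trace at most $2\omega$. Each cell lies in at most two of these supports.

On a cell outside $J$, a single long run has $\chi_R\equiv1$. There Lemma 3.1(ii) gives $\ell_{\mathcal T}\le(1+C/r)\ell$ and $\|g_u\|^2\le(1+C/r)m$. Lemma C.2, (9) and (10) now yield
$$\sum_{R\text{ long}}\mathbb E\epsilon_R^2\le\int_0^tc+(C/r+o(1))\mathcal D,\qquad\sum_{R\text{ short}}\mathbb E\epsilon_R^2\le(C/r+o(1))\mathcal D.$$
By Minkowski's inequality,
$$\operatorname{mmse}(S\mid\mathcal G)\le\mathbb E(\hat S-S)^2\le\int_0^tc+(Cr^{-1/2}+o(1))\mathcal D.$$
Letting $r\to\infty$ in both bounds completes the proof. ∎

**Remark C.1.** If $X_t$ is replaced by $Y_t$ in $\mathcal G$, the lower bound still holds. For the upper bound, omit from $\hat S$ the boundedly many runs whose interval reaches $t$. The omitted terms have second moment $O(\Delta_{\mathcal P})$. So (5) persists whenever $\Delta_{\mathcal P}=o(\mathcal D)$, for instance under even spacing with $t\ge1$.

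## D Choosing the partition: proof of Theorem 4.1

**Part (i).** By convexity in $1/x$, we have $x^\gamma\ge1+\gamma-\gamma/x$ for $x>0$. Hence
$$\psi(\ell)/\psi(\Delta)\ge1+\gamma-\gamma\Delta/\ell-o(1)$$
uniformly. Indeed, this follows from uniform convergence when $(\ell/\Delta)^\gamma\le1+\gamma$, and from monotonicity otherwise. Integrate, and use (4), (6) and $N\to\infty$.

**Periodic knots.** For $0<\eta\le1/2$, let $1/K_{p,\eta}$ be the Christoffel function of the square-integrable splines on $\mathbb R$ with knots $\pm\eta+2\mathbb Z$. Even spacing is the case $\eta=1/2$.

Lemma 3.1 holds for these knots with the same proof. So, more than $r$ cells from the ends of $[0,t]$, the function $\ell/\Delta$ is within a factor $1+C/r$ of a rescaled translate of $1/K_{p,\eta}$. Near the ends it is bounded. By (6),
$$\mathcal R(\mathcal P)\to c_p(\eta)=\frac12\int_0^2K_{p,\eta}(u)^{-\gamma}du.$$

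For $p\ge2$ we compute $K_{p,\eta}$ by the fiber decomposition of a shift-invariant space (de Boor et al., 1994). Write $f\in L^2(\mathbb R)$ as
$$f(u)=\frac12\int_{-1/2}^{1/2}\sum_jf_j(y)e^{\mathrm i\pi(y+j)u}dy,\qquad\|f\|^2=\frac12\int_{-1/2}^{1/2}\sum_j|f_j(y)|^2dy.$$
It is a spline exactly when $f^{(p)}$ is a sum of point masses at the knots. Equivalently, for almost every $y$, the sequence $(f_j(y))_j$ lies in the span of the two sequences $((y+j)^{-p}e^{\pm\mathrm i\pi\eta j})_j$.

Let $e^1(y),e^2(y)$ be an orthonormal basis of this span, and put $z=e^{\mathrm i\pi u}$. Maximizing $|f(u)|^2$ over $\|f\|=1$, and using the symmetry $y\mapsto-y$, gives
$$K_{p,\eta}(u)=\int_0^{1/2}\sum_{l=1}^2\Big|\sum_je^l_j(y)z^j\Big|^2dy.\tag{20}$$
The same argument with period one and integer knots gives (7). Thus $K_p$ is a translate of $K_{p,1/2}$.

**Part (ii).** The case $p=1$ is immediate. For $p\ge2$, $K_p$ has mean one. On a cell it is a sum of squares of a basis of the polynomials of degree less than $p$, so it is not constant. Jensen's inequality gives $1<c_p\le(\int_0^1K_p^{-1})^\gamma$.

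For $p=2$, the Gram matrix of the B-splines is tridiagonal with entries $\frac16,\frac23,\frac16$. Its inverse has entries $\sqrt3(\sqrt3-2)^{|i-j|}$. Hence $m=1+1/\sqrt3$ and, on $[0,1]$,
$$K_2(u)=\frac{3-\sqrt3}2\big(1+\sqrt3(2u-1)^2\big),\qquad\int_0^1K_2^{-1}=\frac{2\arctan3^{1/4}}{3^{1/4}(3-\sqrt3)}=1.1038\ldots$$

Now let $p\ge3$. By (7), $K_p-1$ is a cosine series without constant term, and the absolute values of its coefficients sum to at most
$$\epsilon_p=2\int_0^{1/2}\Big[\frac{(1+\rho+\tau)^2}{1+\rho^2}-1\Big]dx,\qquad\rho=\Big(\frac x{1-x}\Big)^p,\quad\tau=\sum_{j\ne0,-1}\Big|\frac x{x+j}\Big|^p.$$
By convexity $\sum_{j\ne0,-1}|x+j|^{-3}\le2\sum_{n\ge1}n^{-3}-1<\frac32$, so $\tau\le\frac32\,3^{3-p}x^3$. The integrand is at most $2\rho/(1+\rho^2)+3\tau$, and $2\rho/(1+\rho^2)\le\operatorname{sech}(4p(\frac12-x))$. Therefore
$$\epsilon_p\le\frac\pi{4p}+\frac9{64}\,3^{3-p}<0.41.$$
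The function $K_p$ is a convex combination of $1$ and the functions $1\pm\epsilon_p\cos2\pi nu$. It follows that $\int_0^1K_p^{-1}\le(1-\epsilon_p^2)^{-1/2}<1.1$. This bound tends to one as $p\to\infty$.

**Part (iii).** Here $O(\cdot)$ refers to $p\to\infty$, uniformly in $u$ and $y\in(0,1/2)$. Put $q=2\cos\pi\eta$ and $\sigma_j=\sin(\pi\eta j)/\sin(\pi\eta)$. Then $\sigma_j$ is odd in $j$, $|\sigma_j|\le|j|$, and $(\sigma_1,\sigma_2,\sigma_3)=(1,q,q^2-1)$. The span in (20) has the basis
$$v_j=\sigma_{j+1}b_j,\quad w_j=-\sigma_ja_j,\qquad\text{where}\quad b_j=\Big(\frac y{y+j}\Big)^p,\quad a_j=\Big(\frac{y-1}{y+j}\Big)^p.$$
We have $|a_j|\le|j|^{-p}$ for $j\ne0$, $|b_j|\le|2j+1|^{-p}$, and $|a_1b_1|\le8^{-p}$. Up to errors $O(4^{-p})$, the vectors $v$ and $w$ are therefore orthogonal, with squared norms $1$ and $1+a_1^2$. To the same accuracy,
$$\sum_jv_jz^j=1+qb_1z-b_{-2}z^{-2},$$
$$\sum_jw_jz^j=(z^{-1}-a_1z)+q(a_{-2}z^{-2}-a_2z^2)+(q^2-1)(a_{-3}z^{-3}-a_3z^3).$$

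Substitute these into (20) and compare with the case $q=0$. This gives
$$K_{p,1/2}=1-\alpha\cos2\pi u+O(3^{-p}),$$
$$K_{p,\eta}-K_{p,1/2}=H+q^2(\mu_1\cos2\pi u-\mu_2\cos4\pi u)+O(4^{-p}).$$
Here $H=O(2^{-p})$ collects the terms linear in $q$ and satisfies $H(u+1)=-H(u)$. The coefficients are
$$\alpha=\int_0^{1/2}\frac{2a_1}{1+a_1^2}\,dy,\qquad\mu_1=2\int_0^{1/2}\frac{a_{-3}+a_1a_3}{1+a_1^2}\,dy,\qquad\mu_2=2\int_0^{1/2}\frac{a_3+a_1a_{-3}}{1+a_1^2}\,dy.$$

Both $a_1$ and $a_3$ have sign $(-1)^p$. Moreover, $(1-2y)^p\le|a_1|\le(1-y)^p$, $|a_3|\le a_{-3}$ and $a_{-3}\ge3^{-p}(1-y)^p$. It follows that
$$(-1)^p\alpha\asymp\frac1p,\qquad|\mu_2|\le\mu_1,\qquad\mu_1\ge\frac{3^{-p}}{2(p+1)}.$$

Expand $K_{p,\eta}^{-\gamma}$ to first order around $K_{p,1/2}$. The remainder is $O(4^{-p})$. The term containing $H$ integrates to zero, because $K_{p,1/2}$ has period one. Since $K_{p,1/2}^{-\gamma-1}=1+(\gamma+1)\alpha\cos2\pi u+O(p^{-2})$, we obtain
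$$c_p(\eta)-c_p=-q^2\mu_1\Big(\frac{\gamma(\gamma+1)}2\,\alpha+O(p^{-2})\Big)+O(4^{-p}).$$
For $\eta<1/2$ we have $q\ne0$. For large $p$, the first term then has sign $(-1)^{p+1}$ and size at least a constant times $3^{-p}p^{-2}$. This dominates $4^{-p}$, which proves (iii). ∎
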